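\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amsfonts}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\End}{\mathrm{End}}
\newcommand{\du}{\Delta u}
\newcommand{\ddu}[1]{\Delta u^{(#1)}}
\newcommand{\q}[1]{q^{(#1)}}
\newcommand{\bb}[1]{b^{(#1)}}
\newcommand{\lin}[1]{\Phi^{(#1)}}
\newcommand{\Psik}{\Psi^{(k)}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Adapted coordinates for the end-point map of a control-linear system via a generating polynomial}
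\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a trajectory of a smooth control-linear system with integrable controls. J\'o\'zwikowski and Sikorski constructed a time-dependent graded change of coordinates on $k$-jets which removes the reference control from the equations for the first $k$ derivatives of the end-point map. We give a short proof of their theorem. The multilinear maps defining the new coordinates are collected in one polynomial. Their ODEs say that this polynomial is conserved up to an error of order $k+1$, and it remains to differentiate it once along a perturbed trajectory. The same computation covers polynomial variations of the control, and shows that the change of coordinates is determined by its initial value, whatever chart is used. It also gives the resulting control-affine system, and the Lie brackets of its control fields, in every degree.
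\end{abstract}

\section{Introduction}

\paragraph{The problem}
Higher-order optimality conditions in sub-Riemannian geometry are read from the Taylor expansion of the end-point map \cite{AS04,BMP20,BMS22,Joz23}. Let $\End^t$ be the time-$t$ end-point map of the system
\begin{equation}\label{eqn:system}\tag{$\Lambda$}
\dot q(t)=\sum_{i=1}^l u_i(t)X_i(q(t)),
\end{equation}
where the $X_i$ are smooth vector fields on an $n$-dimensional manifold $M$ and $u$ is integrable. In a chart we may write
$$\End^t[u+s\du]=q(t)+s\,\bb{1}(t)+\dots+s^k\,\bb{k}(t)+O(s^{k+1}).$$
The curves $\bb{m}$ solve a hierarchy of ODEs containing both $u$ and $\du$. The main theorem of J\'o\'zwikowski and Sikorski \cite[Thm~3.2]{JS21} provides \emph{adapted coordinates} $(\q{1},\dots,\q{k})$ on the space of $k$-jets in which every term containing $u$ cancels, and it computes the terms that remain. Their proof derives the hierarchy for the $\bb{m}$, inserts it into the derivative of each $\q{m}$, and obtains the cancellation by reindexing sums over multi-indices and counting permutations. Our aim is to prove the theorem without these steps.

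\paragraph{Our results}
Theorem~\ref{thm:main} below is the theorem of J\'o\'zwikowski and Sikorski, with their definition and their explicit formula, for every $k$ and all the initial data they allow. We state it for polynomial variations of the control, which costs nothing and includes their separately proved extension \cite[Thm~5.2]{JS21}.

The idea is as follows. Adapted coordinates are built from symmetric multilinear maps $\lin{1}(t),\dots,\lin{k}(t)$ solving certain linear ODEs. Form the polynomial
$$F_t(z)=\sum_{m=1}^k\frac1{m!}\lin{m}(t)[z,\dots,z],$$
and let $z$ be the difference between the trajectories of $u+s\du$ and of $u$. The adapted coordinates are the Taylor coefficients of $F_t(z)$ in $s$. The ODEs say precisely that the part of $\frac{\dd}{\dd t}F_t(z)$ without the factor $\du$ is $O(|z|^{k+1})$. As $z=O(s)$, this part does not affect the $k$-jet.

Corollary~\ref{cor:system} recovers the control-affine systems of \cite[Thms~3.5 and~5.3]{JS21}, with a formula valid in every degree; in \cite{JS21} they are written out up to degree three. Section~\ref{sec:applications} treats an example and computes the brackets of the control fields.

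Several ingredients have a history. The formula for $\q{m}$ in \cite{JS21} is explicitly modelled on the composition of a function with a curve, and in degree two J\'o\'zwikowski interprets such data as jets of functions \cite[Rem.~2.2]{Joz23}. For $k=1$ our computation is the usual one with the Pontryagin covector, and for $k=2$ it is akin to the increment method of Gabasov and Kirillova \cite{GK72}. In integrability theory it is known that jets of first integrals solve the dual of the linearized higher variational equations; see \cite{MRS07} and \cite[Lemma~1.5.2]{Sim23}. Lemma~\ref{lem:F}(b) is a truncated, time-dependent form of this duality. Our contribution is the observation that this truncated form suffices to prove the theorem. None of the results just mentioned is used in the proof.

\paragraph{A remark about flows}
The classical way to remove a reference control is to pull the system back by its flow. This is the variation formula of chronological calculus \cite[Ch.~2]{AS04}, used in \cite{BMP20,BMS22}. Its dual form, based on the transport equation, is the exact increment formula of Pogodaev and Staritsyn \cite{PS25}. The link between the flow and adapted coordinates is established in \cite[Lemma~3.4]{JS21} as a consequence of the main theorem.

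One could also start from the flow. One would then construct its inverse near the trajectory, justify differentiating this inverse and its spatial derivatives in time for a merely integrable $u$, and prove the variation formula. The Taylor coefficients of the inverse flow would still have to be identified with the $\lin{m}$, by the computation of Lemma~\ref{lem:F} and a uniqueness argument. Working with $F_t$ leaves only that computation and the product rule for absolutely continuous functions.

\paragraph{Notation: jets and multi-indices}
We keep the notation of \cite{JS21}. The space of $k$-jets at $s=0$ of smooth curves through $x\in M$ is $\T^k_xM$. In a chart, the jet of $x+s\bb{1}+\dots+s^k\bb{k}+O(s^{k+1})$ is written $\vec b=(\bb{1},\dots,\bb{k})$. The grading $\deg\bb{m}=m$ records the action of the substitutions $s\mapsto\lambda s$.

For a tuple $\alpha=(a_1,\dots,a_k)$ of non-negative integers put $|\alpha|=\sum_j a_j$, $w(\alpha)=\sum_j j\,a_j$ and $\alpha!=\prod_j a_j!$. Among the arguments of a multilinear map, $z^a$ stands for $a$ copies of $z$, and $\vec b^{\,\alpha}$ stands for $a_j$ copies of each $\bb{j}$. For a symmetric $a$-linear map $L$ the multinomial theorem reads
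\begin{equation}\label{eqn:multinomial}
\frac1{a!}L\big[(s\bb{1}+\dots+s^k\bb{k})^a\big]=\sum_{|\alpha|=a}\frac{s^{w(\alpha)}}{\alpha!}\,L[\vec b^{\,\alpha}].
\end{equation}

\section{Variations of a trajectory}

\paragraph{The setting}
Fix $k\geq1$, a control $u\in L^1([0,T],\R^l)$ and an absolutely continuous solution $q:[0,T]\to M$ of \eqref{eqn:system}. All controls are integrable, and all ODEs hold almost everywhere. The map $\End^t$ sends a control to the time-$t$ point of its trajectory starting at $q(0)$.

In \cite{JS21} controls are only called measurable, but the $X_i$ are pointwise linearly independent. In that case $|u|\leq C|\dot q|$ along a trajectory, so every control which has a trajectory on $[0,T]$ is integrable, and so is a difference of two such controls. Our setting therefore includes theirs.

\paragraph{Jets of the end-point map}
We use the standard theorem on smooth dependence for Carath\'eodory equations, which is needed already for the jets of $\End^t$ to exist (cf.\ \cite{BP07}).

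\begin{fact}\label{fact}
Let $\ddu{1},\dots,\ddu{k}$ be integrable controls, let $t_0\in[0,T]$, and let $\gamma$ be a smooth curve with $\gamma(0)=q(t_0)$. For small $|s|$ the problem
\begin{equation}\label{eqn:variation}
\dot q_s=\sum_i\Big(u_i+\sum_{r=1}^k s^r\ddu{r}_i\Big)X_i(q_s),\qquad q_s(t_0)=\gamma(s),
\end{equation}
has a unique solution on $[0,T]$. It is smooth in $s$, and its $s$-derivatives of all orders $\geq0$ are continuous in $(s,t)$.
\end{fact}

Chart by chart, this is the implicit function theorem applied to the integral form of \eqref{eqn:variation} in the space of continuous curves. We call $q_s$ a \emph{variation} of $q$, and denote by $\vec b(t)\in\T^k_{q(t)}M$ the $k$-jet of $s\mapsto q_s(t)$. In a chart containing the trajectory,
\begin{equation}\label{eqn:z}
z_s(t):=q_s(t)-q(t)=s\,\bb{1}(t)+\dots+s^k\,\bb{k}(t)+O(s^{k+1})
\end{equation}
uniformly in $t$, with continuous coefficients. For $t_0=0$ and constant $\gamma$ we have $q_s(t)=\End^t[u+\sum_r s^r\ddu{r}]$.

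\section{Adapted coordinates}

\paragraph{The construction}
As in \cite{JS21}, we write the formulas in a single chart containing $q([0,T])$. Remark~\ref{rem:charts} deals with trajectories that need several charts.

\begin{df}[{\cite[Def.~3.1]{JS21}}]\label{df}
Choose \emph{initial data}: symmetric $m$-linear maps $\lin{m}(0):(\R^n)^m\to\R^n$ for $m=1,\dots,k$, with $\lin{1}(0)$ invertible. Let the symmetric maps $\lin{m}(t)$ solve
\begin{equation}\label{eqn:Phi}
\dot\Phi^{(m)}(t)[z^m]+\sum_i u_i(t)\sum_{c=1}^m\binom mc\lin{m-c+1}(t)\big[\D^c_{q(t)}X_i[z^c],z^{m-c}\big]=0
\end{equation}
for all $z\in\R^n$. The \emph{transformation of adapted coordinates} $\Psik(t):\T^k_{q(t)}M\to\R^{nk}$ sends $\vec b$ to $\vec q=(\q{1},\dots,\q{k})$, where
\begin{equation}\label{eqn:Psi}
\q{m}=\sum_{w(\alpha)=m}\frac1{\alpha!}\,\lin{|\alpha|}(t)[\vec b^{\,\alpha}].
\end{equation}
\end{df}

Symmetric multilinear maps correspond bijectively to homogeneous polynomials, so \eqref{eqn:Phi} is a linear system of ODEs with integrable coefficients. It has a unique absolutely continuous solution on $[0,T]$.

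\paragraph{The generating polynomial}
Both formulas of the definition are statements about the polynomial
$$F_t(z):=\sum_{m=1}^k\frac1{m!}\,\lin{m}(t)[z^m].$$
We write $\D_zF_t$ for its derivative at the point $z$. Fix $\delta>0$ such that $q(t)+z$ lies in the chart for all $t\in[0,T]$ and $|z|\leq\delta$.

\begin{lem}\label{lem:F}\leavevmode
\begin{enumerate}[(a)]
\item If $\vec q=\Psik(t)[\vec b\,]$, then $F_t\big(\sum_m s^m\bb{m}\big)=\sum_m s^m\q{m}+O(s^{k+1})$.
\item There is a constant $C$ such that, for almost every $t$ and all $|z|\leq\delta$, the expression
$$R_t(z):=\pa_tF_t(z)+\sum_i u_i(t)\,\D_zF_t\big[X_i(q(t)+z)-X_i(q(t))\big]$$
satisfies $|R_t(z)|\leq C\,|u(t)|\,|z|^{k+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), apply \eqref{eqn:multinomial} to each term of $F_t$.

For (b), multiply the expansions of $\D_zF_t$ and of $X_i(q(t)+z)$ to get the Taylor series at $z=0$
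\begin{equation}\label{eqn:G}
G_{i,t}(z):=\D_zF_t\big[X_i(q(t)+z)\big]\ \sim\ \sum_{a=0}^{k-1}\sum_{c\geq0}\frac1{a!\,c!}\,\lin{a+1}(t)\big[\D^c_{q(t)}X_i[z^c],z^a\big].
\end{equation}
Subtracting $X_i(q(t))$ deletes the terms with $c=0$. Hence $R_t(0)=0$, and for $1\leq m\leq k$ the degree-$m$ term of $R_t$ is $1/m!$ times the left-hand side of \eqref{eqn:Phi}, that is, zero. So $R_t$ equals its own Taylor remainder after degree $k$. The polynomial $\pa_tF_t$ contributes nothing to this remainder. The functions multiplying the $u_i(t)$ have $(k+1)$-st $z$-derivatives bounded on $[0,T]\times\{|z|\leq\delta\}$, which gives the estimate.
\end{proof}

\paragraph{The main theorem}
Theorem~3.2 of \cite{JS21} is the following statement for $q_s(t)=\End^t[u+s\du]$. In that case $\ddu{1}=\du$, and only the term $r=1$ is present in \eqref{eqn:main}.

\begin{thm}[J\'o\'zwikowski--Sikorski]\label{thm:main}
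For any initial data, the transformation of Definition~\ref{df} has the following properties.
\begin{enumerate}[(i)]
\item For every variation \eqref{eqn:variation}, the curve $\vec q(t)=\Psik(t)[\vec b(t)]$ is absolutely continuous, and for $m=1,\dots,k$
\begin{equation}\label{eqn:main}
\dot q^{(m)}=\sum_{r=1}^m\sum_i\ddu{r}_i\sum_{w(\alpha)+w(\beta)=m-r}\frac1{\alpha!\,\beta!}\,\lin{|\alpha|+1}(t)\Big[\D^{|\beta|}_{q(t)}X_i[\vec b^{\,\beta}],\vec b^{\,\alpha}\Big].
\end{equation}
\item For every $t$, the map $\Psik(t)$ is an isomorphism of graded spaces, where $\deg\bb{m}=\deg\q{m}=m$.
\item The construction is independent of the chart. That is, in any other chart containing the trajectory exactly one choice of initial data gives the same $\Psik(0)$, and this choice gives the same $\Psik(t)$ for all $t$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The function $t\mapsto F_t(z_s(t))$ is a polynomial in absolutely continuous functions. By the product rule, \eqref{eqn:system} and \eqref{eqn:variation},
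\begin{equation}\label{eqn:key}
\frac{\dd}{\dd t}F_t(z_s(t))=R_t(z_s(t))+\sum_{r=1}^k\sum_i s^r\ddu{r}_i(t)\,G_{i,t}(z_s(t)).
\end{equation}
Integrate from $0$ to $t$ and compare the coefficients of $s^m$ for $m\leq k$. We may expand under the integral, since the remainders in \eqref{eqn:z} and \eqref{eqn:G} are uniform in time and the controls are integrable.

The left-hand side gives $\q{m}(t)-\q{m}(0)$, by Lemma~\ref{lem:F}(a). The integral of the first term on the right is $O(s^{k+1})$ by Lemma~\ref{lem:F}(b), so it gives nothing. In the last term we need the coefficient of $s^{m-r}$ in $G_{i,t}(z_s)$. Applying \eqref{eqn:multinomial} to $z^a$ and to $z^c$ in \eqref{eqn:G} shows that it is the innermost sum of \eqref{eqn:main}; the bound $a\leq k-1$ excludes no term, as $|\alpha|\leq m-r$. We have obtained \eqref{eqn:main} in integral form.
\smallskip

(ii) For $m=1$, equation \eqref{eqn:Phi} is the linear matrix equation $\dot\Phi^{(1)}=-\lin{1}\sum_iu_i\D_{q(t)}X_i$. Hence $\D_0F_t=\lin{1}(t)$ stays invertible, and $F_t$ is a local diffeomorphism fixing $0$. By Lemma~\ref{lem:F}(a), $\Psik(t)$ is composition of jets with $F_t$, so composition with $F_t^{-1}$ is its inverse. Both maps are polynomial, by Taylor's formula, and both commute with $s\mapsto\lambda s$.
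\smallskip

(iii) Regard $x\mapsto F_0(x-q(0))$ as a map on $M$ near $q(0)$. By Lemma~\ref{lem:F}(a), its derivatives at $q(0)$ in the second chart are initial data giving the same $\Psik(0)$. They are the only such data, because in any chart $\Psik(0)[(z,0,\dots,0)]$ has components $\lin{m}(0)[z^m]/m!$.

Now take any $t_0$ and any jet in $\T^k_{q(t_0)}M$, represented by a curve $\gamma$. Consider the variation with $q_s(t_0)=\gamma(s)$ and all $\ddu{r}=0$. The given jet is $\vec b(t_0)$, and by (i)
\begin{equation}\label{eqn:constant}
\Psik(t_0)[\vec b(t_0)]=\Psik(0)[\vec b(0)].
\end{equation}
The variation is defined without a chart, so the right-hand side is the same for both charts.
\end{proof}

\paragraph{Geometric meaning}
By \eqref{eqn:constant} and (ii), a family of jets along $q$ is carried by the flow of the control $u$ exactly when its adapted coordinates are constant. This is \cite[Lemma~3.4]{JS21}.

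\begin{rem}\label{rem:charts}
The matching of initial data in (iii) is implicit in \cite{JS21}. It is not an extra hypothesis, being the assertion of independence at $t=0$.

It also shows how to treat a trajectory that does not lie in one chart. Divide $[0,T]$ into finitely many intervals, each mapped by $q$ into a chart. Apply Definition~\ref{df} on each in turn, with the initial data that reproduce the value of $\Psik$ reached at the end of the previous interval. Then (i) and (ii) hold on every interval, $\vec q(t)$ is continuous at the division points, and \eqref{eqn:constant} holds for all $t_0\in[0,T]$. So the result depends only on $\Psik(0)$, and not on the division or the charts.
\end{rem}

\paragraph{A closed system for the $\q{m}$}
For a smooth vector field $V$ near $0\in\R^n$ and $r\geq1$, define a vector field on $\R^{nk}$ by
\begin{equation}\label{eqn:lift}
V^{[r]}(\vec q\,):=\sum_{m=r}^k\ \sum_{w(\alpha)=m-r}\frac1{\alpha!}\,\D^{|\alpha|}_0V[\vec q^{\;\alpha}]\cdot\pa_{\q{m}}.
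\end{equation}
It is homogeneous of degree $-r$, and zero for $r>k$. If we identify $\vec q$ with $y(s)=\sum_ms^m\q{m}$, then by \eqref{eqn:multinomial}
\begin{equation}\label{eqn:lift2}
V^{[r]}(y)=s^r\,V(y(s))\mod s^{k+1}.
\end{equation}
Up to indexing, these are Morimoto's lifts of $V$ to the $k$-th tangent bundle \cite{Mor70}, restricted to the fibre over $0$.

\begin{cor}\label{cor:system}
Let $V_{i,t}:=G_{i,t}\circ F_t^{-1}$ be the field $X_i$ written in the local coordinates $y=F_t(x-q(t))$. The adapted coordinates of the $k$-jet of $s\mapsto\End^t[u+\sum_rs^r\ddu{r}]$ satisfy
\begin{equation}\label{eqn:closed}
\frac{\dd}{\dd t}\vec q=\sum_{r=1}^k\sum_i\ddu{r}_i(t)\,V_{i,t}^{[r]}(\vec q\,),\qquad\vec q(0)=0.
\end{equation}
For $k\geq2$, forgetting $\q{k}$ projects the fields $V^{[r]}_{i,t}$ onto those constructed for $k-1$.
\end{cor}

\begin{proof}
We saw that the innermost sum of \eqref{eqn:main} is the coefficient of $s^m$ in $s^rG_{i,t}(z_s)=s^rV_{i,t}(F_t(z_s))$. By Lemma~\ref{lem:F}(a) and \eqref{eqn:lift2}, this is the $m$-th component of $V_{i,t}^{[r]}(\vec q\,)$. Also $\vec q(0)=0$, since $z_s(0)=0$. The components with $m<k$ do not contain $\q{k}$. They involve only the $(k-2)$-jet of $V_{i,t}$ at $0$, which is unaffected by the degree-$k$ term of $F_t$.
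\end{proof}

Adjoining $t$ as a variable of degree zero makes \eqref{eqn:closed} a control-affine system with drift $\pa_t$. This gives Theorems~3.5 and~5.3 of \cite{JS21}, whose fields are $Y_i^{(k)}=V_{i,t}^{[1]}$ and $Z_i^{(k-r+1)}=V_{i,t}^{[r]}$.

\section{An example and an application}\label{sec:applications}

\paragraph{The generalized Martinet system}
The running example of \cite{JS21}, taken from \cite{BMP20}, has $X_1=\pa_{x_1}$ and $X_2=(1-x_1)\pa_{x_2}+x_1^p\pa_{x_3}$ for an integer $p\geq2$, with $u\equiv(0,1)$ and $q(t)=(0,t,0)$. Here
$$R_t=\pa_tF_t-z_1\pa_{z_2}F_t+z_1^p\pa_{z_3}F_t,$$
which vanishes identically for $F_t(z)=(z_1,\ z_2+tz_1,\ z_3-tz_1^p)$. For $k\geq p$ the coefficients of this polynomial therefore solve \eqref{eqn:Phi}, with $F_0(z)=z$. The system \eqref{eqn:closed} is then given by the lifts of
$$V_{1,t}=\pa_{y_1}+t\,\pa_{y_2}-p\,t\,y_1^{p-1}\pa_{y_3},\qquad V_{2,t}=(1-y_1)\pa_{y_2}+y_1^p\pa_{y_3}.$$

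\paragraph{Brackets of the control fields}
The approach to Goh conditions in \cite{JS21} rests on the Lie brackets of the fields in \eqref{eqn:closed}, taken at a fixed time.

\begin{cor}\label{cor:brackets}
For all $r,r'\geq1$ we have $[V^{[r]},W^{[r']}]=[V,W]^{[r+r']}$. In particular, for positive integers with $r_1+\dots+r_j=k$,
$$\Big[V_{i_1,t}^{[r_1]},\big[\dots,V_{i_j,t}^{[r_j]}\big]\Big]=\Big(0,\dots,0,\ \lin{1}(t)\big[\,[X_{i_1},[\dots,X_{i_j}]](q(t))\,\big]\Big).$$
\end{cor}

\begin{proof}
The first identity is the classical bracket rule for Morimoto's lifts, and it can be checked directly. By \eqref{eqn:lift2}, the derivative of $W^{[r']}$ along $V^{[r]}$ is $s^{r+r'}\D_{y(s)}W[V(y(s))]$ modulo $s^{k+1}$. Exchange the two fields and subtract. For the second identity, note that $V^{[k]}=(0,\dots,0,V(0))$ for every $V$. Moreover, $V_{i,t}$ is the push-forward of $X_i$ by a local diffeomorphism which sends $q(t)$ to $0$ with derivative $\lin{1}(t)$, and push-forward preserves brackets.
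\end{proof}

For $k=3$ this shows that the additional terms containing $\lin{2}$ in the triple bracket displayed at the end of \cite{JS21} should be absent. We make no claim about the non-controllability conjectured in \cite[Hypothesis~5.4]{JS21}.

\end{document}
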